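# Tchebychev Acceleration with One Matrix Product per Doubling: the Generalized Inverse to Polynomially Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan and Schreiber showed that a scaled Newton iteration for the generalized inverse produces the minimax residual polynomial of degree $2^j$ in $j$ steps. Each step takes two matrix products, whereas the degree alone demands only one.

We remove this factor of two over a wide range of accuracies. Fix $0<\delta<1$. Suppose that the nonzero singular values of $A$ lie in a known interval $[1/\kappa,1]$, with $\kappa\ge2$, and that $1\le\log_2(1/\varepsilon)\le(\log_2\kappa)^{2-\delta}$. We prove that in exact arithmetic
$$\log_2\kappa+\log_2\log_2(1/\varepsilon)+O_\delta(1)$$
matrix products give $A^+$ with residual and relative error at most $\varepsilon$. Among methods built from products, transpositions and linear combinations with precomputed scalars, this count is optimal up to the additive constant. For large $\kappa$, the range includes every fixed power $\varepsilon=\kappa^{-a}$. Linear combinations are not counted, and numerical stability is not claimed.

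**Key Words:** Moore-Penrose generalized inverse, Newton iteration, Tchebychev polynomials, nonscalar complexity.

## 1. Introduction

Pan and Schreiber [7, Theorem 4.1] proved that Schulz's iteration [11], suitably scaled, has Tchebychev polynomials as its residuals. No polynomial method of the same degree has a smaller worst-case residual. For condition number $\kappa$ and residual $\varepsilon$, their method uses
$$2\log\kappa+2\log\log(1/\varepsilon)+O(1)$$
matrix products. (Throughout, $\log$ is to base two.)

An optimal degree does not imply an optimal cost. Newton's method spends two products to double the degree, and later methods spend fewer. Pan, Soleymani and Zhao [8] obtain order 18 with seven products, or 1.68 products per doubling. Sao [10] obtains order 9 with five products, or 1.58 per doubling, and reports 1.54 with a numerically computed kernel. These rates are for the unaccelerated Neumann series, and they are the best known to us in the literature. The degree bound allows a rate of one.

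We attain that rate, together with Tchebychev acceleration, and lose only a bounded number of products in all. Specifically, for any fixed $0<\delta<1$, we

- compute $A^+$ with $\log\kappa+\log\log(1/\varepsilon)+O_\delta(1)$ products, provided that $1\le\log(1/\varepsilon)\le(\log\kappa)^{2-\delta}$;
- show that this matches, up to the additive constant, the lower bound for methods with precomputed scalars;
- obtain the same result, with $\kappa^{1/2}$ in place of $\kappa$, for symmetric positive definite matrices;
- give, for all smaller $\varepsilon$, an upper bound in which $\log\kappa$ still has coefficient one.

Concerning the method, the difficulty is that Newton's iteration has two jobs, raising the degree of the residual and updating the inverse, and it pays for each separately. We arrange that all but boundedly many products double the degree, and we let the remaining work ride on small perturbations of those products. Cancellation in a small parameter is the device of Bini et al. [2]. Counting nonscalar products goes back to Paterson and Stockmeyer [9]; see also [5]. Jarlebring and Lorentzon [6] showed that $m$ products offer about $m^2$ independent parameters, a freedom that we exploit in Section 5. Chains of squarings with earlier results added in have been optimized numerically for the polar factor by Du and Su [4]. The corresponding complexity question for the sign function is discussed in [1, Section 6.3].

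Concerning practice, our theorem is a statement about exact arithmetic. The additive constant and some of the scalars are very large.

### 1.1 Contents.

Section 2 fixes the model, and Section 3 recalls Newton's iteration and the lower bound. Section 4 constructs a rough inverse. Sections 5-7 develop three tools for refining it. The algorithm and the main result, Theorem 8.1, are in Section 8. Section 9 returns to matrices, and Section 10 lists what remains open.

## 2. Notation

A *program* starts from $1$ and $x$. At each step it multiplies two real linear combinations of the quantities already available. Its outputs are further linear combinations, and its *cost* is the number of products. Outputs of a program of cost $N$ have degree at most $2^N$. We write $\mathcal C(\kappa,\varepsilon)$ for the least cost of a polynomial $P$ with
$$|1-xP(x)|\le\varepsilon\qquad(\kappa^{-2}\le x\le1).\tag{2.1}$$
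A *matrix program* is defined in the same way, with inputs $I$ and $A$ and with free transposition. Scalars may depend on $\kappa$ and $\varepsilon$, but not on $A$.

We write $\|q\|_1$ for the sum of the moduli of the coefficients of $q$, and $T_\nu$ for the Tchebychev polynomial of degree $\nu$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We put $k=\log\kappa$. From Section 5 on, $\delta\in(0,1)$ is fixed, and "large $k$" means that $k$ exceeds a bound depending on $\delta$.

We need three classical inequalities [3] for a polynomial $f$ of degree at most $\nu$. If $|f|\le1$ on $[0,1]$, then repeated use of Markov's inequality gives
$$|f^{(j)}|\le(2\nu^2)^j\quad\text{on }[0,1].\tag{2.2}$$
If $|f|\le1$ on $[-1,1]$, or on the unit disc, then for complex $z$, respectively,
$$|f(z)|\le(2|z|+1)^\nu,\qquad |f(z)|\le\max(1,|z|)^\nu.\tag{2.3}$$

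## 3. Newton Iteration and the Degree Bound

Take $X=P(A^TA)A^T$. By the singular value decomposition, the residual of $X$ is governed by $1-xP(x)$ at the squared nonzero singular values of $A$. In this scalar form, a Newton step is
$$\mathcal N(P)=P(2-xP).\tag{3.1}$$
It costs two products and squares the residual.

Let $\kappa\ge2$ and $\varepsilon\le1/2$. Suppose that a polynomial of degree at most $\nu$ equals $1$ at $0$ and is bounded by $\varepsilon$ on $[\kappa^{-2},1]$. The minimax property of $T_\nu$ gives
$$\varepsilon\ge T_\nu\!\left(\frac{\kappa^2+1}{\kappa^2-1}\right)^{-1}\ge\left(\frac{\kappa-1}{\kappa+1}\right)^{\nu}\ge e^{-2.2\nu/\kappa},$$
whence
$$\nu\ge\tfrac14\kappa\log(1/\varepsilon).\tag{3.2}$$
The following standard bound results.

**Proposition 3.1.** *Let $\kappa\ge2$ and $\varepsilon\le1/2$. Then $\mathcal C(\kappa,\varepsilon)\ge\log\kappa+\log\log(1/\varepsilon)-3$. The same bound holds for any matrix program whose output satisfies $\|I-XA\|_2\le\varepsilon$ for all square $A$ of a given order with singular values in $[1/\kappa,1]$.*

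**Proof.** If $P$ has cost $N$, then $1-xP$ has degree at most $2^{N+1}$, and (3.2) applies. A matrix program of cost $N$ maps $aI$ to $q(a)I$, with $\deg q\le2^N$. Since both signs of $a$ are allowed, (3.2) applies to the even part of $1-aq(a)$, viewed as a polynomial in $a^2$. QED

## 4. A Rough Inverse with One Product per Doubling

The *Tchebychev steps*
$$V_0=2-4x,\qquad V_{j+1}=V_j^2-2\tag{4.1}$$
give $V_j=2T_{2^j}(1-2x)$. These polynomials have the largest possible slope at $0$, but they do not decay away from $0$. We first obtain decay at a very small loss of slope.

For a positive integer $\ell$, put
$$\lambda=2^{-\ell/2},\qquad\mu_j=(1-\lambda)^{2^j},\qquad e_j(y)=\mu_j+(1-\mu_j)y,\qquad\alpha=\mu_0\sin^2(\pi/2^{\ell+1}),$$
and define
$$\varphi_0=\alpha+(1-\alpha)y,\qquad\varphi_{j+1}=(2\varphi_j-e_j)^2,\qquad\Phi_\ell=\varphi_\ell .$$
The polynomial $\Phi_\ell$ is computed with $\ell$ products, and every $\varphi_j(1)$ equals $1$.

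**Lemma 4.1.** *There is an integer $\ell_0\ge6$ such that, for $\ell\ge\ell_0$,*
$$0\le\Phi_\ell(y)\le y^{3/2}\quad(0\le y\le1),\qquad\Phi_\ell'(1)\ge4^\ell(1-2^{1-\ell/2}).$$

**Proof.** By convexity, $e_j^2\le e_{j+1}$ on $[0,1]$. Hence $0\le\varphi_j\le e_j$ by induction. Thus $G=2\varphi_{\ell-1}-e_{\ell-1}$ satisfies $|G|\le e_{\ell-1}\le1$.

Next, $\varphi_j(0)=\mu_j\cos^2(2^j\theta)$ with $\theta=\pi/2-\pi/2^{\ell+1}$. So $G(0)^2=\varphi_\ell(0)=0$. By (2.2), $|G(y)|\le4^\ell y\le y^{3/4}$ for $y\le256^{-\ell}$.

Since $\mu_{\ell-1}\le\exp(-2^{\ell/2-1})$, the inequality $e_{\ell-1}(y)\le y^{3/4}$ holds at $y=256^{-\ell}$ when $\ell$ is large. It also holds at $y=1$, and hence between these points by concavity. This proves the first claim.

Finally, $\varphi_{j+1}'(1)=4\varphi_j'(1)-2(1-\mu_j)$ and $1-\mu_j\le2^j\lambda$. Summation gives $4^{-\ell}\Phi_\ell'(1)\ge1-\alpha-\lambda\ge1-2\lambda$. QED

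Call a pair of polynomials $(F,Y)$ a *rough inverse of order $n$ and defect $g$* if $Y(0)=1$ and, on $[0,1]$,
$$0\le F\le4^n,\qquad\min(c4^nx,\,2^{-g})\le xF\le1,\qquad0\le Y\le\frac1{1+c4^nx}.\tag{4.2}$$
We say that a program *starts with $M$ Tchebychev steps* if it begins by computing $V_1,\dots,V_M$ and afterwards uses only $V_M$ among these.

**Lemma 4.2.** *Let $n$ be large and let $0\le M_0\le n/\log^2n$ be an integer. A program of cost $n$ that starts with at least $M_0$ Tchebychev steps yields a rough inverse of order $n$ and defect $C(M_0+\log n)\log n$.*

**Proof.** Put $\ell(i)=\ell_0+\lceil4\log i\rceil$. Take the largest $B$ for which $M=n-\sum_{i<B}\ell(i)$ is at least $M_0$. Then $M\le M_0+C\log n$ and $B\ge cn/\log n$, so $M\le B/10$. Let
$$\ell_1=M,\qquad\ell_b=\ell(B+1-b)\quad(2\le b\le B),\qquad j_b=\ell_1+\dots+\ell_b,\qquad j_0=0,$$
and compute, at total cost $j_B=n$,
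$$y_1=\frac{1-x}2+\frac{2+V_M}8,\qquad y_b=\Phi_{\ell_b}(y_{b-1}).$$
Each $y_b$ maps $[0,1]$ into itself and has $y_b(0)=1$. Since $\sum_i2^{1-\ell(i)/2}\le1/2$, Lemma 4.1 gives $-y_b'(0)\ge4^{j_b}/4$. Write $v_b=4^{j_b}x$. Applying (2.2) to $2y_b-1$, we find
$$1-v_b\le y_b\le1-v_b/4+v_b^2.\tag{4.3}$$

Fix $x$ and $b$. Let $a$ be the largest index in $[1,b]$ with $v_a\le1/8$, or $a=0$ if there is none. Put $s=b-a$. Then
$$y_b\le\exp(-1.5^sv_a/8).$$
This follows from Lemma 4.1, using (4.3) if $a\ge1$ and using $y_1\le1-x/2$ if $a=0$. If $s\ge1$, then $v_{a+1}>1/8$, and therefore
$$y_b\le\exp(-1.5^s4^{-\ell_{a+1}}/64),\qquad v_b\le4^{j_b-j_a}.\tag{4.4}$$

Let $C_1=\max_i(\ell(i)-i/10)$. Suppose that $\ell_{a+1},\dots,\ell_b$ are all at most $s/10+C_1$. We claim that
$$y_b\le1/(1+cv_b).\tag{4.5}$$
For $s=0$ this is clear. For $s\ge1$, use $1.5/4^{1/10}>1.3$ in (4.4) to get
$$\frac{1/y_b-1}{v_b}\ge\frac{\exp(c\,1.3^s)-1}{4^{s^2/10+C_1s}}.$$
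The right side is bounded below by a positive constant, which proves the claim.

The supposition always holds for $b=B$, because $M\le B/10$. So we may take $Y=y_B$.

For general $b$, it holds when $s\ge10\Lambda$, where $\Lambda=\max_b\ell_b$. When $s<10\Lambda$, we have $v_b\le4^{M+10\Lambda\ell(B)}$. In either case $v_by_b\le2^{g'}$, with $g'=C(M_0+\log n)\log n$. With the constant $c\le1$ of (4.5), set
$$F=\frac13\Big(1+c4^ny_B+\frac{2^{-g'}}B\sum_{b=1}^B4^{j_b}y_b\Big).$$
Then $0\le F\le4^n$ and $xF\le1$. For the lower bound we use (4.3) and distinguish three cases.

- If $v_B\le1/2$, then $xF\ge cv_B/6$.
- If $v_1>1/2$, then $xF\ge x/3\ge4^{-\Lambda}/6$.
- Otherwise some $b$ has $4^{-\Lambda}/2<v_b\le1/2$, and then $xF\ge2^{-g'}4^{-\Lambda}/(12B)$.

These give (4.2) with the stated defect. QED

The defect can be reduced by composition.

**Theorem 4.3.** *Let $n$ be large and let $0\le M_0\le n/(3\log^2n)$ be an integer. A program of cost $n+8$ that starts with at least $M_0$ Tchebychev steps yields a rough inverse of order $n$ and defect $\log n$.*

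**Proof.** Let $(F_1,Y_1)$ and $(F_2,Y_2)$ have orders $n_1,n_2$ and defects $g_1,g_2$, where $n_2$ is large and $n_2\ge g_1$. With four more products, form
$$u=xF_1,\qquad F=F_1\,F_2(u),\qquad Y=Y_1\,Y_2(u)^2.$$
We have $0\le u\le1$ and
$$4^{n_2}u\ge\min(c4^{n_1+n_2}x,\,2^{n_2}).$$
Hence $xF=uF_2(u)$ satisfies (4.2) with order $n_1+n_2$ and defect $g_2$. Also
$$1/Y\ge(1+c4^{n_1}x)(1+c4^{n_2}u)^2,$$
which is at least $1+c'4^{n_1+n_2}x$ whichever term attains the minimum. So $(F,Y)$ has order $n_1+n_2$ and defect $g_2$.

Now compose three pairs from Lemma 4.2, of orders $n_1=n-n_2-n_3$, $n_2=\lfloor n/2\rfloor$ and $n_3=\lceil\log^3n\rceil$. Use $M_0$ for the first pair and $0$ for the others. Their defects are $O(n/\log n)\le n_2$, $O(\log^2n)\le n_3$ and $O((\log\log n)^2)\le\log n$. QED

## 5. Recovering Polynomials of Low Degree from the Tchebychev Steps

We shall need a bounded number $J$ of auxiliary polynomials, of degree almost $k^2$, to be accurate near $x=0$. Here $J$ depends only on $\delta$. We show that the initial Tchebychev steps can supply them for one extra product each.

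Let $L=\lceil k/\log^3k\rceil$. For $1\le r\le J$, let $\mathcal S_r$ be the span of the *generators*
$$V_j\quad\text{and}\quad V_iV_j,\qquad0\le j<L,\quad(r+1)L\le i\le(r+2)L-2.\tag{5.1}$$

**Lemma 5.1.** *Let $M\ge(J+2)L$ and $Q_r\in\mathcal S_r$ for $1\le r\le J$. There are programs of cost $M+J$ whose outputs converge coefficientwise to $V_M,Q_1,\dots,Q_J$.*

**Proof.** Apart from a linear combination of $V_0,\dots,V_{L-1}$, we have $Q_r=\sum_iV_iC_i$, where each $C_i$ is such a combination. Let $a=(r+1)L$ and let $\omega\ne0$ be small. Run (4.1), calling the results $\tilde V_j$, but for each $r$ and $a\le i\le a+L-2$ use the step
$$\tilde V_{i+2}=\tilde V_{i+1}^2-(\tilde V_i-\omega C_i)^2+\tilde V_{i+1}.$$
A difference of two squares takes one product, so the cost is unchanged.

Put $\zeta_{i+1}=\tilde V_{i+1}-\tilde V_i^2+2$. Then $\zeta_{a+1}=0$, and
$$\zeta_{i+2}=\zeta_{i+1}+2\omega\tilde V_iC_i-\omega^2C_i^2.$$
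As $\omega\to0$, it follows that $\tilde V_j\to V_j$ and $\zeta_{a+L}/(2\omega)\to\sum_iV_iC_i$. Computing $\zeta_{a+L}$ takes one extra product. QED

**Theorem 5.2.** *Let $k$ be large, let $k\le d\le k^{2-\delta/4}$ be an integer, and let $1\le r\le J$. For each real polynomial $q$ of degree less than $d$, there is $Q\in\mathcal S_r$ with*
$$|Q(x)-q(x)|\le\|q\|_1\,(2^{k/4}x)^d\qquad(0\le x\le1).$$

**Proof.** Implied constants may depend on $J$. Let $\lambda$ be a linear functional on $\mathbb R[x]/(x^d)$, and let $\sigma$ be its largest modulus on the generators. We shall prove that
$$\max_{a<d}|\lambda(x^a)|\le2^{O(Ld)}\sigma.\tag{5.2}$$
By duality, $q$ then agrees modulo $x^d$ with a combination $Q$ of generators whose coefficients have total modulus at most $2^{O(Ld)}\|q\|_1$. Each generator is bounded by $4$ and has degree $2^{O(L)}$. By (2.2), its Taylor remainder of order $d$ is at most $2^{O(Ld)}x^d$. Since $L=o(k)$, the theorem will follow.

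The expansion
$$T_\nu(1-2x)=\sum_{a\ge0}\frac{(-4x)^a}{(2a)!}\prod_{l=0}^{a-1}(\nu^2-l^2)$$
shows that $\Psi(\nu)=\lambda(T_\nu(1-2x))$ is an even polynomial in $\nu$, of degree less than $2d$. For the indices in (5.1),
$$|\Psi(\pm2^j)|\le\sigma,\qquad|\Psi(2^i+2^j)+\Psi(2^i-2^j)|\le\sigma.\tag{5.3}$$
With $x=\sin^2(\theta/2)$, the power $x^a$ is a combination of $\cos\nu\theta$, $0\le\nu\le a$, whose coefficients have total modulus one. It is therefore enough to show that every polynomial of degree less than $2d$ that satisfies (5.3) is bounded by $2^{O(Ld)}\sigma$ on $[0,d]$.

The Lagrange interpolant of $\Psi$ at the $2L$ points $\pm2^j$ is bounded by $2^{O(L^2)}\sigma$ for $|\nu|\le2^{(J+2)L}$. Since $L\le d$, we may subtract it. So assume that $\Psi$ vanishes at these $2L$ points and is not identically zero.

A root of $\Psi$ lies in at most $2\log d+1$ of the annuli $2^i/d\le|\nu|\le2^id$. Hence, for some $i$ in (5.1), the annulus contains at most
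$$\ell=\left\lceil\frac{2d(2\log d+1)}{L-1}\right\rceil=o(L)$$
roots. Let $a$ be the number of roots of modulus less than $2^i/d$. Then $2L\le a\le2d$.

For a root $z$ inside the annulus's inner circle, write $\nu-z=\nu(1-z/\nu)$. For a root outside its outer circle, write $\nu-z=-z(1-\nu/z)$. For $|s|\le1/2$ this gives
$$\Psi(2^i(1+s))=(1+s)^a\,\Pi(s)\,\Omega(s),\qquad\deg\Pi\le\ell,\qquad e^{-5}\le|\Omega(s)|\le e^5.$$
The bounds on $\Omega$ hold because it has at most $2d$ factors, each within $2/d$ of one.

Put $\rho=100\ell/a$, so that $50/d\le\rho\le1/4$. Scale $\Psi$ and $\sigma$ so that $\max_{|s|\le2\rho}|\Pi|=1$. Then
$$|\Psi(2^i(1+s))|\le e^{5+200\ell}\qquad(|s|\le2\rho).\tag{5.4}$$
By the first inequality in (2.3), some $s_0\in[\rho/2,\rho]$ has $|\Pi(s_0)|\ge23^{-\ell}$. Also $(1+s_0)^a\ge e^{25\ell}$. Thus the even polynomial
$$G(s)=\Psi(2^i(1+s))+\Psi(2^i(1-s))$$
satisfies $|G(s_0)|\ge e^{25\ell-5}23^{-\ell}-e^5\ge1$.

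Interpolate $G$ at the $2L$ nodes $\pm2^{j-i}$, whose moduli are at most $2^{-L}\le\rho/10$. By (5.4) and Hermite's remainder formula on the circle $|s|=2\rho$, the error at $s_0$ is at most
$$4e^{5+200\ell}(1.1/1.9)^{2L}\le1/2.$$
So the interpolant has modulus at least $1/2$ at $s_0$. The nodes are $2^{-O(L)}$ apart, and $|G|\le\sigma$ at each of them. Lagrange's formula therefore forces $\sigma\ge2^{-O(L^2)}$.

On the other hand, (5.4) bounds $\Psi$ on the unit disc centered at $2^i$. By the second inequality in (2.3), $|\Psi|\le2^{O(Ld)}$ on $[0,d]$. This proves (5.2). QED

## 6. Windows and Cutoffs

The polynomials of Section 5 are accurate near $0$ and large elsewhere. We suppress their growth by multiplying them by a window.

Fix $0<\beta\le1$. A polynomial $W$ is a *$(d,h)$-window* if, with $\xi=x/h$,
$$|W(x)-w(\xi)^d|\le(2+\xi)^{-d}\qquad(0\le x\le1).\tag{6.1}$$
Here the *profile* $w$ is an entire function, real on the real axis, such that
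$$w(0)=1,\quad w'(0)=-1,\quad|w|\le1/\beta\ \ (|\xi|\le1),\quad0\le w(\xi)\le\frac1{1+\beta\xi}\ \ (0\le\xi\le1/h).$$

Two profiles will occur. The first is $Y(h_0\xi)$, where $Y$ comes from Theorem 4.3 and $h_0=-1/Y'(0)$. Since $\deg Y\le2^{n+8}$, (4.2) and (2.2) show that
$$c_04^n\le1/h_0\le C4^n\tag{6.2}$$
for an absolute constant $c_0>0$, and that $|Y(h_0\xi)|\le C$ on the unit disc. The second is
$$w_*(\xi)=\frac{\sin^2\sqrt{3\xi}}{3\xi}.$$
It satisfies $|w_*(\xi)|\le\exp(4\sqrt{|\xi|})$ everywhere. It also satisfies $w_*(\xi)\le1/(1+\xi)$ for $\xi\ge0$, because $\sin^{-2}z\ge z^{-2}+1/3$. We fix one absolute $\beta$ that serves for both profiles.

Our cutoffs are the functions $\chi_s(z)=e^{-z}\sum_{l<s}z^l/l!$. For $z\ge0$ we have $0\le1-\chi_s(z)\le z^s/s!$ and $0\le\chi_s(z)\le2^se^{-z/2}$. Consequently,
$$1-\chi_s(z)\le e^{-s}\quad(z\le s/8),\qquad\chi_s(z)\le e^{-s}\quad(z\ge4s).\tag{6.3}$$

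**Theorem 6.1.** *There is an absolute constant $0<\gamma\le1/4$ with the following property for large $k$. Let $W$ be a $(d,h)$-window, where $d$ is an integer with $k^{2-\delta}\le d\le k^{2-\delta/4}$ and $h\le2^{-k}$. Let $1\le s\le\gamma d$ be an integer. Let $f$ be entire and real on the real axis, with $|f|\le e^{\gamma d}$ on $[0,1]$ and on the disc $|x|\le h$. Then each $\mathcal S_r$ contains a $Q$ such that*
$$|W(x)Q(x)-f(x)\chi_s(d\xi)|\le(2+\xi)^{-\gamma d}\qquad(0\le x\le1).$$

**Proof.** Choose $\rho>0$, depending only on $\beta$, so small that $\rho^{1/2}\le\beta/200$, that $w$ has no zeros in $|\xi|\le\rho$, and that $|\ln w(\xi)+\xi|\le\rho^{3/2}/2$ there. This is possible because $\ln w(\xi)+\xi=O_\beta(\xi^2)$. Put $\nu=\lceil\rho^{3/2}d\rceil$. We shall take $\gamma$ small in terms of $\beta$ and $\rho$.

Since $\sum_{l<s}d^l/l!\le(e/\gamma)^{\gamma d}$, the function
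$$\varphi(\xi)=f(h\xi)\,\chi_s(d\xi)\,w(\xi)^{-d}$$
is bounded by $e^\nu$ on $|\xi|\le\rho$. Let $q$ be its Taylor polynomial of degree less than $\nu$. Cauchy's estimates give
$$|\varphi-q|\le e^{-\nu}\ \ (0\le\xi\le\rho/10),\qquad|q(\xi)|\le e^\nu(1+\xi/\rho)^\nu\ \ (\xi\ge0),\qquad\|q\|_1\le(2e/\rho)^\nu.$$
Apply Theorem 5.2 to $q(x/h)$, with $2\nu$ in place of $d$. We obtain $Q\in\mathcal S_r$ with
$$|Q(x)-q(\xi)|\le(2e/\rho)^\nu(2^{k/2}h)^\nu\xi^{2\nu}\le e^{-\nu}\xi^{2\nu}.$$
In particular, $|Q|\le e^{2\nu}(1+\xi/\rho)^{2\nu}$.

For $\xi\le\rho/10$, the error to be estimated is $(W-w^d)Q+w^d(Q-\varphi)$. Since $\nu\le d/10$, its modulus is at most
$$2^{-d}(1.1e)^{2\nu}+2e^{-\nu}\le3e^{-\nu}\le3^{-\gamma d}.$$

For $\xi\ge\rho/10$, we have $e\le(1+\xi)^{20/\rho}$ and $1+\xi/\rho\le(1+\xi)^{1/\rho}$. Hence
$$|Q|\le(1+\xi)^{42\nu/\rho}\le(1+\xi)^{\beta d/2}.$$
Also $|W|\le2(1+\xi)^{-\beta d}$ and $|f\chi_s|\le(2e)^{\gamma d}e^{-d\xi/2}$. The error is thus at most $3(2e)^{\gamma d}(1+\xi)^{-\beta d/2}$. For small $\gamma$ and $\xi\ge\rho/10$, this is less than $(2+\xi)^{-\gamma d}$. QED

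## 7. Newton Steps Hidden in Repeated Squaring

Let $m\ge2$ be even and $R=2^m$. Raising a polynomial $Z$ to the power $R$ takes $m$ products, and so do $m/2$ Newton steps. One program of $m$ products can do both jobs, if the Newton iterate is needed only where $Z$ is very small.

**Theorem 7.1.** *Let $X$ and $Z$ be polynomials with $|X|\le K$ and $|Z|\le2$ on $[0,1]$, where $K\ge1$. Suppose that $(16K)^R\le e^E$ and $H\ge12RE$. There are a polynomial $S$, computed from $1,x,X,Z$ with $m$ products, and a scalar $\sigma$ such that on $[0,1]$*

(a) *$|S-\mathcal N^{m/2}(X)|\le e^{-E}$ wherever $|Z|\le e^{-H}$;*

(b) *$|\sigma S-Z^R|\le e^{-H/2}$;*

(c) *$|S|\le e^{2RH}$ and $|\mathcal N^{m/2}(X)|\le e^E$.*

**Proof.** Write the Newton steps (3.1) as $t_j=a_jb_j$ for $1\le j\le m$, with output $t_m$. Each factor is an integer combination of $1,x,X,t_1,\dots,t_{j-1}$, with coefficients of total modulus at most $3$. Replace this program by
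$$t_0=e^HZ,\qquad t_j=(a_j+\eta t_{j-1})(b_j+\eta t_{j-1}),\qquad S=t_m,$$
where $\eta=e^{-2E}$ and the factors $a_j,b_j$ are formed from the new $t$'s.

At a fixed $x$, regard $t_j$ as a polynomial in the two variables $\eta$ and $t_0$. By induction, $\|t_j\|_1\le(16K)^{2^j}/16$. So $\|t_m\|_1\le e^E$. At $\eta=0$ we recover the Newton iterate. Statement (a) follows because $|t_0|\le1$ there, and (c) follows because $|t_0|\le2e^H$ everywhere.

In the variable $t_0$, the polynomial $t_j$ has degree $2^j$. Its leading coefficient is
$$c_j=(\alpha_j+\eta)(\beta_j+\eta)c_{j-1}^2,\qquad c_0=1,$$
where the integers $\alpha_j,\beta_j$ are the coefficients of $t_{j-1}$ in $a_j,b_j$. Hence $c_m$ does not depend on $x$, and $|c_m|\ge\eta^{2R}$. With $\sigma=1/(c_me^{RH})$,
$$|\sigma S-Z^R|\le|\sigma|\,e^E(2e^H)^{R-1}\le e^{6RE-H}\le e^{-H/2}.$$
QED

## 8. The Accelerated Algorithm

Let $D=\log(1/\varepsilon)$ satisfy $1\le D\le k^{2-\delta}$, and let $k$ be large. We start from a rough inverse and a window. Each of $p$ rounds narrows the window, and the same products perform Newton steps away from $0$. At the end, the windows supply the inverse near $0$.

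Let $m$ be the largest even integer with $R=2^m\le k^{\delta/10}$, and put
$$p=\lceil70/\delta\rceil,\qquad J=4p+3,\qquad E=Rk^{2-\delta},\qquad\Delta=D+3.$$
Choose powers of two $d_0,\dots,d_p$ with
$$R^2E\le d_p<2R^2E,\qquad\log^3k\le d_i/d_{i+1}<2\log^3k\quad(1\le i<p),\qquad d_0=R^2d_1.$$
Set $s_i=\lfloor\gamma d_i/1024\rfloor$ and, for $i<p$, $H_i=d_{i+1}\log^2k$. Then
$$k^{2-\delta}\le d_i\le k^{2-\delta/4},\qquad RE=o(d_i),\qquad H_i=o(d_i),\qquad RH_i=o(d_0),\qquad R^{p/2}\ge k^3.\tag{8.1}$$
With $c_0$ from (6.2), let $n$ be the least integer such that
$$(\gamma R/4)^p\,d_0\,c_0^{1/2}\,2^n\ge2\Delta\kappa/\gamma.\tag{8.2}$$
Then $k-O_\delta(\log k)\le n\le k$, and
$$n+\log d_0+pm=k+\log D+O_\delta(1).\tag{8.3}$$

Take $(F,Y)$ from Theorem 4.3 with $M_0=(J+2)L$, and let $h_0=-1/Y'(0)$. Define
$$N_i=(\gamma R/4)^id_0h_0^{-1/2},\qquad h_i=(d_i/N_i)^2,\qquad\xi_i=x/h_i,\qquad z_i=d_i\xi_i.$$
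The ratio $h_i/h_{i+1}=(\gamma Rd_i/(4d_{i+1}))^2$ tends to infinity and is at most $k$. It follows that $2^{-3k}\le h_i\le2^{-k}$. Also $z_{i+1}\ge z_i$.

Near $0$ we use a limiting form of the Tchebychev residual, familiar from antenna design [12]:
$$x_i=\Big(\frac{2\Delta}{\gamma N_i}\Big)^2,\qquad\Theta_i(x)=\frac{\cosh(\Delta\sqrt{1-x/x_i})}{\cosh\Delta},\qquad f_i(x)=\frac{1-\Theta_i(x)}x.$$
Both $\Theta_i$ and $f_i$ are entire, and
$$|\Theta_i|\le1\quad(x\ge0),\qquad|\Theta_i|\le\varepsilon/10\quad(x\ge x_i).\tag{8.4}$$
By (8.2) and (6.2), $x_p\le\kappa^{-2}$.

Given a $(d_i,h_i)$-window $W_i$, write $[f;s]_i$ for the product $W_iQ$ of Theorem 6.1, which approximates $f\chi_s(z_i)$. The algorithm has $J$ such brackets. Each takes its $Q$ from a different space $\mathcal S_r$.

> **ALGORITHM ONEINV.**
>
> **STEP 0 [INITIALIZE]:**
> Compute $Q_1,\dots,Q_J$, $F$ and $Y$;
> $X_0:=F$; $\quad W_0:=Y^{d_0}$; $\quad U:=[1;32s_0]_0$.
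>
> **STEP 1 [SQUARE AND ITERATE]:** for $i=0,\dots,p-1$:
> $Z_i:=[\,w_*(x/h_{i+1})^{d_{i+1}/R};\,s_i]_i$;
> obtain $S_i,\sigma_i$ from Theorem 7.1 with $X=X_i$, $Z=Z_i$, $H=H_i$, $K=2^{3k}$;
> $W_{i+1}:=\sigma_iS_i\cdot[1;s_i]_i$;
> $X_{i+1}:=(1-U)S_i$.
>
> **STEP 2 [FILL IN NEAR ZERO]:** $P_{-1}:=X_p$; for $i=0,\dots,p$:
> $P_i:=(1-[1;1024s_i]_i)\,P_{i-1}+[f_i;1024s_i]_i$.
>
> **OUTPUT:** $P_p$.

**Theorem 8.1.** *For each $0<\delta<1$ there is a constant $C_\delta$ such that, whenever $\kappa\ge2$ and $1\le\log(1/\varepsilon)\le(\log\kappa)^{2-\delta}$,*
$$-3\le\mathcal C(\kappa,\varepsilon)-\log\kappa-\log\log(1/\varepsilon)\le C_\delta.$$

**Remark.** Suppose that the $j$th iterate of [7] has worst-case residual $\varepsilon$ in this range. By (3.2), $j\ge\log\kappa+\log\log(1/\varepsilon)-2$. The guarantee that takes $2j$ products there therefore needs only $j+O_\delta(1)$.

**Proof.** The lower bound is Proposition 3.1. If $k$ is bounded, then so is $D$, and Newton's iteration from $P=1$ has bounded cost. So let $k$ be large. Until the last step of the proof, we treat $V_M$ and $Q_1,\dots,Q_J$ as exact.

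*(1) The functions in the brackets are admissible.* The power of $w_*$ in $Z_i$ is at most $1$ on $[0,1]$. On $|x|\le h_i$ its modulus is at most
$$\exp\!\Big(4\,\frac{d_{i+1}}R\sqrt{h_i/h_{i+1}}\Big)=e^{\gamma d_i}.$$
On the same disc, $|\Theta_i|\le2e^{\gamma d_i/2}$. By the maximum principle, $|f_i|\le3e^{\gamma d_i/2}/h_i\le e^{\gamma d_i}$ there. On $[h_i,1]$ we have $|f_i|\le2/h_i\le e^{\gamma d_i}$.

In steps (2) and (3) we prove by induction that $W_i$ is a $(d_i,h_i)$-window and that $|X_i|\le2^{3k}$ on $[0,1]$. Both statements hold for $i=0$. When they hold for $i$, Theorems 6.1 and 7.1 apply in round $i$.

*(2) $W_{i+1}$ is a window with profile $w_*$.* Write $d,\xi$ for $d_i,\xi_i$, and $d',\xi'$ for $d_{i+1},\xi_{i+1}$. Put $\chi=\chi_{s_i}(z_i)$ and $t=w_*(\xi')^{d'/R}\chi$, so that $0\le t\le1$. Since $|Z_i-t|\le2^{-\gamma d}$, Theorem 7.1(b) and (8.1) give $|\sigma_iS_i-t^R|\le2e^{-H_i/2}$. Hence
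$$|W_{i+1}-w_*(\xi')^{d'}|\le2(2+\xi)^{-\gamma d}+2e^{-H_i/2}\chi+w_*(\xi')^{d'}(1-\chi^{R+1}).$$
Multiply by $(2+\xi')^{d'}$, which is at most $k^{d'}(2+\xi)^{d'}$. Each of the three terms then tends to zero uniformly in $x$, as follows.

- The first is at most $2(2k)^{d'}2^{-\gamma d}$.
- The second is at most $2(3k)^{d'}e^{-H_i/2}$. For $\xi\le1$ this is immediate, and for $\xi\ge1$ it follows from $\chi\le2^{\gamma d}e^{-d\xi/2}$.
- Where $z_i\le s_i/8$, the third is at most $(3k)^{d'}(R+1)e^{-s_i}$, by (6.3). Elsewhere $\xi$ exceeds a positive constant, so $\xi'\ge2$. The third term is then at most $((2+\xi')/(3\xi'))^{d'}\le(2/3)^{d'}$.

This proves (6.1) for $W_{i+1}$.

*(3) $X_p$ is accurate away from zero.* Let $\psi=1-\chi_{32s_0}(z_0)$. We claim that on $[0,1]$
$$|X_{i+1}-\psi\,\mathcal N^{m/2}(X_i)|\le2e^{-E}.\tag{8.5}$$
First, by Theorem 7.1(c) and (8.1),
$$|X_{i+1}-\psi S_i|\le2^{-\gamma d_0}e^{2RH_i}\le e^{-E}.$$
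It remains to bound $\psi\,|S_i-\mathcal N^{m/2}(X_i)|$ by $e^{-E}$. If $z_0\le4s_0$, then $\psi\le e^{-32s_0}$, and Theorem 7.1(c) suffices. If $z_0\ge4s_0$, then $z_i\ge4s_i$. In that case $|Z_i|\le e^{-s_i}+2^{-\gamma d_i}\le e^{-H_i}$, and Theorem 7.1(a) applies. This proves (8.5).

Define $\bar X_0=F$ and $\bar X_{i+1}=\psi\,\mathcal N^{m/2}(\bar X_i)$. Then $0\le x\bar X_i\le1$ and $0\le\bar X_i\le4^nR^{i/2}$. One Newton step has derivative $2(1-xX)$ with respect to $X$. This has modulus at most $4$ within distance one of any value with $0\le xX\le1$. So (8.5) gives, inductively,
$$|X_i-\bar X_i|\le2iR^ie^{-E}.$$
In particular $|X_{i+1}|\le2^{3k}$, which completes the induction.

Now suppose that $z_0\ge128s_0$. Then $x\ge\gamma h_0/10$, so Theorem 4.3 and (6.2) give $xF\ge1/k$. Also $1-\psi\le e^{-32s_0}$. Each round therefore raises the residual of $\bar X_i$ to the power $R^{1/2}$ and adds at most $e^{-32s_0}$. By (8.1),
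$$0\le1-x\bar X_p\le(1-1/k)^{R^{p/2}}+pR^{p/2}e^{-32s_0}\le e^{-E}.$$
We conclude that
$$|1-xX_p|\le e^{-E/2}\quad(z_0\ge128s_0),\qquad|1-xX_p|\le1+e^{-E/2}\quad(0\le x\le1).\tag{8.6}$$

*(4) $P_p$ is accurate on $[\kappa^{-2},1]$.* Let $\rho_i=1-xP_i$ and $\hat\chi_i=\chi_{1024s_i}(z_i)$. As long as $|\rho_{i-1}|\le2$, Theorem 6.1 gives
$$|\rho_i-(1-\hat\chi_i)\rho_{i-1}-\hat\chi_i\Theta_i|\le4\cdot2^{-\gamma d_i}\le e^{-E}.\tag{8.7}$$
By (8.4) and (8.6), the bound $|\rho_i|\le2$ therefore persists on $[0,1]$. We show by induction that
$$|\rho_i|\le\varepsilon/10+e^{-E/2}+2(i+1)e^{-E}\qquad(x_i\le x\le1).\tag{8.8}$$
If $z_i\le128s_i$, then $(1-\hat\chi_i)|\rho_{i-1}|\le e^{-E}$ by (6.3), and (8.8) follows from (8.7) and (8.4).

If $z_i>128s_i$, then $\rho_{i-1}$ is already small. For $i=0$ this is (8.6). For $i\ge1$ we have
$$x\ge\frac{\gamma h_i}{10}=\frac\gamma{10}\Big(\frac{2d_i}{R\Delta}\Big)^2x_{i-1}\ge x_{i-1},$$
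so the inductive hypothesis applies. Since (8.7) expresses $\rho_i$ as a convex combination of $\rho_{i-1}$ and $\Theta_i$, up to $e^{-E}$, (8.8) follows again.

Because $E\ge RD$ and $x_p\le\kappa^{-2}$, we obtain $|\rho_p|\le\varepsilon/2$ on $[\kappa^{-2},1]$.

*(5) The cost.* All scalars are now fixed, and $P_p$ is a polynomial function of $x,V_M,Q_1,\dots,Q_J$. Replace the initial Tchebychev steps by the program of Lemma 5.1. If $\omega$ is small enough, the output changes by less than $\varepsilon/2$ on $[0,1]$, so it satisfies (2.1).

We use $n+8+J$ products for $F$, $Y$ and the $Q_r$; $\log d_0$ for $W_0$; $J$ for the brackets; $pm$ for the $S_i$; and $3p+1$ for the rest. By (8.3), the total is $k+\log D+O_\delta(1)$. QED

## 9. Computing the Generalized Inverse

**Corollary 9.1.** *Let $\delta,\kappa,\varepsilon$ be as in Theorem 8.1. For every real matrix $A$, of any shape and rank, whose nonzero singular values lie in $[1/\kappa,1]$, a matrix $X$ with*
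$$\|A^+A-XA\|_2\le\varepsilon,\qquad\|A^+-X\|_2\le\varepsilon\|A^+\|_2$$
*can be computed with $\log\kappa+\log\log(1/\varepsilon)+O_\delta(1)$ matrix products. Every matrix program with this guarantee needs at least $\log\kappa+\log\log(1/\varepsilon)-3$.*

**Proof.** Take $X=P(A^TA)A^T$ with $P$ from Theorem 8.1. This needs two more products than $P$. In the singular vector bases, a nonzero singular value $\sigma$ contributes $1-\sigma^2P(\sigma^2)$ to $A^+A-XA$, and $\sigma^{-1}$ times that to $A^+-X$. Zero singular values contribute nothing. The lower bound is Proposition 3.1. QED

**Remark 9.1.** If $A$ is symmetric with spectrum in $[1/\kappa,1]$, take $X=P(A)$ and use $\kappa^{1/2}$ in Theorem 8.1. For $\kappa\ge4$ and $1\le\log(1/\varepsilon)\le(\frac12\log\kappa)^{2-\delta}$, the least cost of a matrix program with residual at most $\varepsilon$ is then
$$\tfrac12\log\kappa+\log\log(1/\varepsilon)+O_\delta(1).$$

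**Remark 9.2.** For smaller $\varepsilon$, apply Theorem 8.1 at the end of its range and continue with a hyperpower method. Sao [10, Theorem 3.1] evaluates $1+y+\dots+y^8$ exactly with three products, so five products raise a residual to the ninth power. Since $5/\log9<1.58$, for $\kappa\ge2$ and $\log(1/\varepsilon)\ge(\log\kappa)^{2-\delta}$ we get
$$\mathcal C(\kappa,\varepsilon)\le\log\kappa+\log\log(1/\varepsilon)+0.58\,\log\frac{\log(1/\varepsilon)}{(\log\kappa)^{2-\delta}}+O_\delta(1).$$
We do not claim that the third term is necessary.

## 10. Discussion

The Tchebychev residual of [7] is optimal for its degree. We have shown that, when $1\le\log(1/\varepsilon)\le(\log\kappa)^{2-\delta}$, its accuracy can be reached with only a constant number of products beyond what that degree requires.

Two questions remain. The first concerns smaller $\varepsilon$. Our restriction comes from Section 5, where $k$ products carry at most about $k^2$ prescribed coefficients. We do not know whether the degree bound can be attained to within a constant as $\varepsilon\to0$ with $\kappa$ fixed. The second concerns rounding errors. Lemma 5.1 and Theorems 5.2 and 7.1 use very large scalars and heavy cancellation, and we do not know whether a numerically stable method can achieve the same count.
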